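# Sharp operator norm radii for false positive control with debiased precision matrix estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The false positive rate of a thresholded precision matrix estimator can be tuned through an operator norm distance, provided that the relation between distance and rate is known. We determine this relation to first order for debiased estimators of a sparse Gaussian precision matrix when the dimension is much larger than the sample size. The result is uniform over all sparse, entrywise accurate pilot estimators. It therefore applies to the graphical lasso fitted and debiased on the same data. The radius has a phase transition, and the previously proposed square root rule holds only on one side of it.

## 1 Introduction

A sparse network on $p$ variables has about $p^2/2$ absent edges. An estimate of the support of the precision matrix $\Omega$ is useful only if the fraction $\alpha$ of absent edges that it reports is small and known. Kashlak (2019), building on Kashlak and Kong (2019), proposed to threshold a debiased estimator until it enters an operator norm ball about $I_p$. The method rests on Theorem 1 of Kashlak (2019), by which dividing $\alpha$ by $\gamma$ changes the expected distances to $\Omega$ and to $I_p$ by a factor $\gamma^{1/2}$. Its proof treats the entries as independent and the surviving positions as an independent Bernoulli mask. Neither holds for hard thresholding.

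We find both distances, with their constants, for Gaussian data. Let $x$ be the expected sum of squares of the false positives in a row. The distance to $\Omega$ is asymptotic to $2x^{1/2}$ if $x\le1$ and to $1+x$ if $x\ge1$. The distance to $I_p$ is an explicit function of $x$ and the spectrum of $\Omega$. This corrects the earlier theorem and extends it to rates that vanish polynomially in $p$.

Past work on debiasing is entrywise (Liu, 2013; Janková and van de Geer, 2015; Ren et al., 2015). Past work on spectra concerns kernel matrices of independent points. Cheng and Singer (2013) found the limiting spectrum. Fan and Montanari (2019) found the limiting norm for smooth odd kernels when $p\asymp n$, and Kogan et al. (2024) treated polynomial scaling for analytic kernels. For thresholds, Deshpande and Montanari (2016) and Fernandez V and Zhu (2026) give upper bounds without sharp constants. To our knowledge, none of these results covers a debiased estimator.

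The main obstacle is that the pilot depends on the data. With $\kappa$ non-zero entries per row, it moves each entry by about $\kappa/n$, which carries many entries across the threshold. Summing these changes in absolute value gives an error of about $\kappa x$, at least as large as the answer whenever $x\ge\kappa^{-2}$. We prove that the changes cancel, simultaneously for all pilots. We then analyse the estimator built from the true $\Omega$, whose columns are dependent.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|_\infty$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $|\cdot|$ for the Euclidean norm, and $\overline{\rm tr}=p^{-1}{\rm tr}$. The $i$th column of $A$ is $A_i$, and $A_T$ consists of the columns in $T$. The operator $\varphi(A;t)$ sets to zero the entries of modulus less than $t$.

### 2.2 Initial Estimator

The data matrix $X\in\mathbb R^{n\times p}$ has independent $N(0,\Sigma)$ rows, and $\hat\Sigma=X^TX/n$. We assume that $\Omega=\Sigma^{-1}$ has unit diagonal and at most $\kappa$ non-zero entries per row. These entries may be arbitrarily small. We also assume that $\|\Omega\|_\infty$ and the absolute row sums of $\Sigma$ are at most $\Lambda$.

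Let $\mathcal P$ be the set of symmetric $\Theta$ with at most $\kappa$ non-zero entries per row and
$$\max_{i,j}|\Theta_{ij}-\Omega_{ij}|\le n^{-1/2}\log p .$$
For a pilot $\Theta\in\mathcal P$, the initial estimator $\hat\Omega_0$ is $2\Theta-\Theta\hat\Sigma\Theta$ rescaled to unit diagonal. To make it well defined and bounded, we clip its entries to $[-1,1]$, and take $I_p$ if the diagonal is not positive.

### 2.3 Threshold Search

Let $r$ be a coordinate of a uniform unit vector $U\in\mathbb R^n$. Define $t(\alpha)$ by $P\{|r|\ge t(\alpha)\}=\alpha$, and put
$$v(\alpha)=E\,r^21\{|r|\ge t(\alpha)\},\qquad x=p\,v(\alpha),\qquad \hat\Omega(\alpha)=\varphi\{\hat\Omega_0;t(\alpha)\}.$$
A *search* with radius $\rho$ returns the densest matrix on this path within distance $\rho$ of $I_p$. The algorithm of Kashlak (2019) runs $m$ searches, each with $\gamma^{-1/2}$ times the current distance, and aims at the rate $\gamma^{-m}$.

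### 2.4 Theoretical Guarantees

Let $\Psi(x)=2x^{1/2}$ for $x\le1$ and $\Psi(x)=1+x$ for $x\ge1$. For symmetric $M$, define
$$z_-=\lambda_{\max}(M),\qquad z_+=\inf\{z>z_-:\ x\,\overline{\rm tr}\,\Omega(z-M)^{-1}\le1\},$$
$$\rho_\pm(M)=\inf_{z>z_\pm}\{z+x\,\overline{\rm tr}(z-M)^{-1}\},\qquad R_\Omega(x)=\max\{\rho_-(\Omega-I_p),\ \rho_+(I_p-\Omega)\}.$$
The functions $\rho_\pm$ increase with $x$ and with $M$ in the positive semidefinite order, and they commute with scalar shifts. Hence they are 1-Lipschitz in $M$. As $\rho_+(0)=\Psi(x)$ and $\rho_-(0)=2x^{1/2}$,
$$\max\{\Psi(x)-\|\Omega-I_p\|_\infty,\ \|\Omega-I_p\|_\infty\}\le R_\Omega(x)\le\Psi(x)+\|\Omega-I_p\|_\infty.\tag{1}$$

**Theorem 1 (Sharp Radii).** For each $\Lambda\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Suppose that $p\ge C$ and $\kappa^3\log^Cp\le n\le p/\log^Cp$. With probability at least $1-p^{-10}$, simultaneously for all $\Theta\in\mathcal P$ and all $\alpha\le1$ with $p\alpha\ge\kappa^3\log^Cp$:

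- (a) $\|\hat\Omega(\alpha)-\Omega\|_\infty=(1\pm\varepsilon)\Psi(x)$;
- (b) $\|\hat\Omega(\alpha)-I_p\|_\infty=(1\pm\varepsilon)R_\Omega(x)$;
- (c) every row of $\hat\Omega(\alpha)$ has $(1\pm\varepsilon)p\alpha$ false positives.

Parts (a) and (b) are the new content. Part (c) is of the familiar entrywise kind and identifies $\alpha$ as the false positive rate.

In the corollaries, $p\to\infty$, the conditions of Theorem 1 eventually hold for every $C$, and the pilot lies in $\mathcal P$ with probability at least $1-p^{-2}$.

**Corollary 1.** For fixed $\gamma>1$ and $x'=pv(\alpha/\gamma)$,
$$\frac{E\|\hat\Omega(\alpha/\gamma)-\Omega\|_\infty}{E\|\hat\Omega(\alpha)-\Omega\|_\infty}\sim\frac{\Psi(x')}{\Psi(x)},\qquad
\frac{E\|\hat\Omega(\alpha/\gamma)-I_p\|_\infty}{E\|\hat\Omega(\alpha)-I_p\|_\infty}\sim\frac{R_\Omega(x')}{R_\Omega(x)},$$
and $1\le\gamma x'/x\le\{1+\log\gamma/\log(1/\alpha)\}^2$.

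**Remark 1.** Let $\alpha\to0$. If $x\to\infty$, both ratios tend to $\gamma^{-1}$. If $x\to0$, the first tends to $\gamma^{-1/2}$, while the second tends to 1 if $\|\Omega-I_p\|_\infty$ stays away from zero.

The limit printed in Theorem 1 of Kashlak (2019) is $\gamma^{1/2}$, and the algorithm there uses $\gamma^{-1/2}$. Neither is valid in general. Take $\Omega=\Theta=I_p$ and $n=\lfloor p^{1/2}\rfloor$. Then $\hat\Omega_0$ is unbiased by sign symmetry, so the hypotheses of that theorem hold. For small fixed $\alpha$, both ratios are close to $\gamma^{-1}$.

**Remark 2.** Up to logarithms, our lower bound on $n$ matches the condition $\kappa^{3/2}\log p=o(n^{1/2})$ of Janková and van de Geer (2015). We do not treat non-Gaussian data, fixed $n$, unbounded spectra or smaller $\alpha$, and we do not compute $C$.

## 3 Applications

### 3.1 Pilot Estimators

Under the irrepresentability condition of Ravikumar et al. (2011, Theorem 1), with its model constants bounded, the graphical lasso with a suitable penalty of order $(\log p/n)^{1/2}$ selects no false edge and has entrywise error of that order. This holds with probability $1-p^{-2}$ once $n\ge C\kappa^2\log p$. Thus Theorem 1 applies to the debiased graphical lasso without sample splitting.

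More generally, any symmetric estimator with entrywise error below $n^{-1/2}(\log p)/2$ enters $\mathcal P$ after hard thresholding at that level. This includes CLIME (Cai et al., 2011) when $\Omega$ has bounded absolute row sums.

### 3.2 Calibrating the Search

**Corollary 2.** (a) For fixed $m$ and target $\alpha=\gamma^{-m}$, the false positive rate $\hat\beta$ of the algorithm of Kashlak (2019) satisfies $nv(\hat\beta)\to\alpha^{1/2}$ in probability.

(b) If $\alpha\le1/2$ and $pv(\alpha)\to\infty$, one search with radius $pv(\alpha)$ has false positive rate $\{1+o_P(1)\}\alpha$.

By Lemma 2(a) below, the rate in (a) is $\alpha^{1/2}$ up to a factor of order $\log(e/\alpha)$. The discrepancy is small at moderate rates. Achieved rates of $0.05$, $0.01$ and $0.001$ correspond to targets of about $0.078$, $0.0071$ and $0.00016$.

## 4 Proofs

### 4.1 Preliminaries

Put $\ell=\log p$ and $d=p\alpha$. Constants $c,C$ may depend on $\Lambda$. We write $A\lesssim A'$ if $A\le\ell^CA'$ for some $C$, and $A\ll A'$ if $\ell^CA/A'\to0$ for every $C$. Until Section 4.5 we consider a sequence of problems, each with one value of $\alpha$, such that
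$$\kappa^3\ll n\ll p,\qquad \kappa^3\ll d.\tag{2}$$

A quantity is *negligible* if it is at most $e^{-c\ell^4}$, and an event is *rare* if its probability is negligible. By Markov's inequality, a conditional probability of a rare event is negligible off a rare event. *High probability* means $1-O(p^{-k})$ for every $k$.

The matrix $Y=X\Omega$ has $N(0,\Omega)$ rows. Thus two sets of its columns are independent if no edge of $\Omega$ joins them. Let $r_{ij}$ be the cosine of the angle between $Y_i$ and $Y_j$. Put
$$t=t(\alpha),\quad\tau=n^{1/2}t,\quad v=v(\alpha),\quad a=nv\le1,\quad B=\ell^3n^{-1/2},$$
$$f(r)=r1\{t\le|r|\le B\},\qquad h(r)=f(r)-ar1\{|r|\le B\}.$$
Let $K$ and $H$ have zero diagonal and entries $f(r_{ij})$ and $h(r_{ij})$. These entries are bounded by $B$.

We use the following consequence of Vershynin (2018, Theorem 4.6.1) and a union bound.

**(G)** Let an $n\times O(p)$ matrix have iid centred Gaussian rows with covariance of bounded norm. Off a rare event, for every $s$, the Gram matrix of any $s$ columns is within $C\{\ell^2(ns)^{1/2}+\ell^4s\}$ of its mean in operator norm.

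In particular, $|r_{ij}-\Omega_{ij}|\le C\ell^2n^{-1/2}$ off a rare event.

**Lemma 1.** Let $(g_e)$ be jointly Gaussian vectors whose covariance is at most $\Lambda'$ times its block diagonal part. Let $\xi_e=\xi_e(g_e)$ be bounded by $b$. With probability at least $1-2e^{-L}$,
$$\Big|\sum(\xi_e-E\xi_e)\Big|\le C\Big\{\Big(\Lambda'L\sum{\rm var}\,\xi_e\Big)^{1/2}+\Lambda'bL\Big\}.$$

*Proof.* Under this covariance condition, Chen et al. (2015, Theorem 1(i)) prove that $E\prod\psi_e(g_e)\le\prod\{E\psi_e(g_e)^{\Lambda'}\}^{1/\Lambda'}$ for all measurable $\psi_e\ge0$. Apply this to exponentials in the proof of Bernstein's inequality. ∎

Fix $j,k$ and let $\xi_i\in[0,1]$ be functions of $(Y_i,Y_j,Y_k)$. Let $\mu$ be the sum of their means given $Y_j,Y_k$ when $Y_i$ is replaced by an independent copy. Discard the at most $2\kappa$ neighbours of $j,k$ and apply Lemma 1 conditionally. Off a rare event,
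$$\Big|\sum_i\xi_i-\mu\Big|\lesssim\mu^{1/2}+\kappa.\tag{3}$$

**Lemma 2.**

- (a) $\alpha\le nv(\alpha)\le2\alpha\{1+\log(2/\alpha)\}$, and $t(\beta^s)\le s\,t(\beta)$ for $s\ge1$.
- (b) The density of $n^{1/2}|r|$ is $\lesssim\alpha$ within distance $\ell^{-1/2}$ of $\tau$.
- (c) The integral operator $T_h$ with kernel $h(y^Ty')$ for the uniform law on the sphere has norm at most $CB^2v$.
- (d) Fix $c_0>0$, and let $\omega=\sup E|h(U^Ty)h(U^Ty')|$ over unit vectors with $|y^Ty'|\le1-c_0$. Then $\omega\le Eh^2\le v$. If $a\ll1$, then $Eh^2\sim v$ and $\omega\ll v$.

*Proof.* (a) The function $v(\alpha)=\int_0^\alpha t(\beta)^2d\beta$ is concave with $v(1)=1/n$, and $P(|r|\ge u)\le2e^{-nu^2/2}$. The density of $|r|$ is proportional to $(1-r^2)^{(n-3)/2}$, so its survival function is log-concave. These facts give the claims.

(b) Since $\tau\le C\ell^{1/2}$, the density varies by a bounded factor on the stated interval. Its integral over the right half is at most $\alpha$.

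(c) By the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2), the eigenvalues are $Eh(r)G_k(r)$, where
$$G_k(r)=E\{r+i(1-r^2)^{1/2}U'\}^k$$
and $U'$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. They vanish for even $k$, and the one for $k=1$ is negligible because $a=nv$.

For odd $k\ge3$, put $w=r^2+(1-r^2)U'^2$. An odd power of an imaginary number has zero real part. So for $|r|\le B$,
$$|G_k(r)|\le|r|\,E\,kw^{(k-1)/2}\le3|r|\,E\frac w{1-w}=3|r|\Big\{\frac{n-3}{(n-4)(1-r^2)}-1\Big\}\le CB^2|r|.$$
Finally, $E|rh(r)|\le2v$.

(d) Direct calculation gives $Eh^2=(1-a)v$ minus a negligible non-negative term. If $|U^Ty|$ and $|U^Ty'|$ are both at least $t$, then $|U^T(y\pm y')|\ge2t$ for one sign. Since $|y\pm y'|^2\le4-2c_0$, part (a) bounds the probability of this by $2\alpha^{1+c}$. Hence $\omega\le2B^2\alpha^{1+c}+3a^{1/2}v$, and $\alpha\le a$. ∎

By (a), $d/n\le x\lesssim d/n$, and therefore $\kappa B\ll x^{1/2}$.

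### 4.2 Uniformity in the Pilot

Let $\mathcal P'$ consist of the matrices $\Theta=\Omega+\Delta$, not necessarily symmetric, for which $\Delta$ has at most $2\kappa$ non-zero entries in each row and column, all bounded by $B$. Write
$$V=X\Theta,\quad z_{ij}=n^{-1/2}V_i^TV_j,\quad z^*_{ij}=n^{-1/2}Y_i^TY_j,\quad\eta=(\kappa/n)^{1/2},\quad\chi=1+d/n.$$
Let $F_\tau(z)=z1\{\tau\le|z|\le\ell^3\}$, abbreviated to $F$.

**Theorem 2.** Off a rare event, for all $\Theta\in\mathcal P'$ and $|\tau'-\tau|\le p^{-5}$, the matrix $D$ with zero diagonal and entries $F_{\tau'}(z_{ij})-F(z^*_{ij})$ satisfies
$$\|D\|_\infty\lesssim(\kappa\eta\chi d)^{1/2}+\kappa^{3/2}\ll n^{1/2}\Psi(x).$$

*Proof.* The second inequality follows from (2), as $\kappa\eta=(\kappa^3/n)^{1/2}$ and $\chi d\le n\Psi(x)^2$.

As in Bilu and Linial (2006), we reduce to indicator vectors. The level set decomposition writes a non-negative unit vector as $\sum c_k1_{I_k}$ with $c_k\ge0$ and $\sum c_k|I_k|^{1/2}\le C\ell^{1/2}$. A random bipartition makes the two index sets disjoint at the cost of a constant. It thus suffices to prove, for disjoint $I,J$ of sizes $m\le N$, that
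$$\Big|\sum_{I\times J}D_{ij}\Big|\lesssim(\kappa\eta\chi d\,mN)^{1/2}+m\kappa^{3/2}.\tag{4}$$

*Step 1: bounds valid for all pilots.* Call $(i,j)$ *regular* if $\Omega_{ij}=\Delta_{ij}=\Delta_{ji}=0$ and $|(\Delta^T\Sigma\Delta)_{ij}|\le\eta n^{-1/2}$. The absolute row sums of $\Delta^T\Sigma\Delta$ are $\lesssim\kappa^2/n$. So each row has $\lesssim\kappa^{3/2}$ irregular pairs, and these can be ignored in (4).

Let $Z$ be an independent standard Gaussian matrix and $\tilde V=Y+\eta Z$. Apply (G) to $(X,Y,Z)$. For a set $T$ of regular partners of $i$, cutting $T$ into pieces of size $\kappa$ gives
$$n^{-1}\sum_{j\in T}(Y_j^TX\Delta_i)^2\lesssim\eta^2(|T|+\kappa).$$
For regular pairs we also have $n^{-1/2}|(X\Delta_i)^TX\Delta_j|\lesssim\eta+\kappa^2/n\lesssim\eta$. The terms involving $\eta Z$ obey the same bound.

Hence, for $A,A'\in\{Y,V,\tilde V\}$, the shifts $s_{ij}=n^{-1/2}A_i^TA'_j-z^*_{ij}$ satisfy, on any set $\mathcal F\subset I\times J$ of regular pairs,
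$$\sum_{\mathcal F}s_{ij}^2\lesssim\eta^2(|\mathcal F|+\kappa N),\qquad\max_{\mathcal F}|s_{ij}|\lesssim\kappa n^{-1/2}.\tag{5}$$

By König's edge colouring theorem, $\Delta$ is a sum of $2\kappa$ matrices with at most one non-zero entry per row and column. So (G) also gives, for $|T|\lesssim d$,
$$\|A_T\|_\infty^2\lesssim n\chi,\qquad\|X\Delta_T\|_\infty^2\lesssim\kappa^2\chi,\qquad|A_j|^2\ge n/2.\tag{6}$$

Call a pair with $\Omega_{ij}=0$ *active* if $|z^*_{ij}|\ge\tau-1/\ell$. When $\Omega_{ij}=0$ we have $|z^*_{ij}-n^{1/2}r_{ij}|\lesssim n^{-1/2}$. By (3) and Lemma 2(b), off a rare event every row satisfies
$$\#\{\text{active pairs}\}\lesssim d,\qquad\#\{\text{active pairs with }||z^*_{ij}|-\tau|\le w\}\lesssim1+wd\tag{7}$$
for all $w\ge n^{-1/2}$. It is enough to check dyadic $w$.

*Step 2: unbalanced sets.* Suppose that $\beta=(\chi\kappa N/\eta dm)^{1/2}\ge1$. By (5), for a large enough $C$, at most $\kappa N/\beta^2$ regular pairs in $I\times J$ have $|z_{ij}-z^*_{ij}|>\ell^C\beta\eta$. Each contributes $\lesssim1$.

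Inactive regular pairs contribute zero. By (7), the remaining regular pairs contribute $\lesssim1+\beta\eta d$ per row. The total is $\lesssim\kappa N/\beta+m+m\beta\eta d$, which proves (4). From now on we assume
$$\chi\kappa N<\eta dm.\tag{8}$$

*Step 3: a net and a frequency cut-off.* Set the columns of $\Delta$ outside $I\cup J$ to zero. Round its other entries towards zero to multiples of $p^{-10}$, and replace $\tau'$ by $\tau$. This changes each $D_{ij}$ in the sum by at most $p^{-5}$, except at *near ties*, where the new $z_{ij}$ is within $2p^{-5}$ of a jump of $F$.

For given $N$ there are at most $e^{C\ell\kappa N}$ resulting triples $(I,J,\Delta)$. We fix one, and may allow it a failure probability $Ce^{-L}$ with $L=\ell^4\kappa N$.

Let $F^\flat$ be the convolution of $F$ with $(\pi z)^{-1}\sin(\ell^8z)\exp(-\ell^8z^2/2)$, and let $F^\sharp=F-F^\flat$. These functions have the following properties.

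- $F^\flat$ is odd, and it and its first two derivatives are $\lesssim1$.
- $F^\flat$ and its derivative are negligible for $|z|\le\tau-\ell^{-2}$.
- $F^\sharp$ has supremum and total variation $\lesssim1$.
- $EF^\sharp(g)$ is negligible for every Gaussian $g$ of standard deviation at least $c\ell^{-5}$, whatever its mean.

The last property follows by Fourier inversion. The transform of the convolution kernel at $\xi$ is $P(|\xi+\ell^4g_0|\le\ell^8)$ with $g_0$ standard normal, and this differs negligibly from 1 for $|\xi|\le\ell^8/2$.

*Step 4: the rough part.* Write $X=(1-\ell^{-10})^{1/2}X'+\ell^{-5}X''$, where $X',X''$ are independent and distributed as $X$. This splitting does not depend on the triple. Let $\mathcal F$ consist of the regular pairs in $I\times J$ that are active for $X'$.

By (G), replacing $X$ by $X'$ moves $z^*_{ij}$ by $O(\ell^{-3})$ on regular pairs. By (5), all values of $F^\sharp$ considered below are then negligible at regular pairs outside $\mathcal F$. By (7) for $X'$, the set $\mathcal F$ has $\lesssim d$ pairs in each row and column.

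For $A=V$ and for $A=Y$, pass from $(A_I,A_J)$ to $(\tilde V_I,A_J)$ and then to $(\tilde V_I,\tilde V_J)$. This splits $\sum_{\mathcal F}\{F^\sharp(z_{ij})-F^\sharp(z^*_{ij})\}$ into four sums. Up to sign and an exchange of $I$ and $J$, each has the form
$$\sum_{\mathcal F}\{F^\sharp(g_{ij}+b_{ij})-F^\sharp(g_{ij})\},\qquad g_{ij}=\frac{A_i^TA'_j}{n^{1/2}},\quad b_{ij}=\frac{(\tilde V_i-A_i)^TA'_j}{n^{1/2}},\tag{9}$$
with $A'\in\{A,\tilde V\}$.

Condition on $X'$, $\tilde V-A$ and $A_J$. This fixes $\mathcal F$, $A'_J$ and all $b_{ij}$. The rows of $A_I$ remain independent Gaussian vectors with a common covariance $\Xi\preceq C\ell^{-10}I$.

We claim that $\Xi_{ii}\ge c\ell^{-10}$. Take $\Delta=0$ if $A=Y$. Then $\tilde V-A=\eta Z-A\Theta^{-1}\Delta$, so given $X'$ and $\tilde V-A$, a row of $A$ has precision matrix
$$\ell^{10}(\Theta^T\Sigma\Theta)^{-1}+\eta^{-2}(\Theta^{-1}\Delta)(\Theta^{-1}\Delta)^T.$$
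The matrix $\Theta^{-1}=(I+\Sigma\Delta)^{-1}\Sigma$ has absolute row sums at most $2\Lambda$, and the rows of $\Delta$ have length at most $2\ell^3\eta$. So the diagonal of this precision matrix is at most $C\ell^{10}$. Its reciprocal is the variance of one coordinate given all the others, which proves the claim.

The array $(g_{ij})$ has conditional covariance $\Xi\otimes A_J'^TA'_J/n$. Bound $\Xi$ by $C\ell^{-10}I$ and restrict to $\mathcal F$. The result is block diagonal, and each block involves $\lesssim d$ columns of $A'$. By (6), Lemma 1 applies with $\Lambda'\lesssim\chi$.

By Step 3, the terms of (9) have negligible conditional means and variances $\lesssim|b_{ij}|$. By (5) and (8), $\sum_{\mathcal F}|b_{ij}|\lesssim\eta dm$. The bounds just used on $\mathcal F$, $A'_J$ and $b_{ij}$ are measurable with respect to the conditioning, and they hold for all triples off one rare event.

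Thus, with a further failure probability $2e^{-L}$, the sum (9) is $\lesssim(\chi L\eta dm)^{1/2}+\chi L$. By (8), this is within the bound (4). A near tie has conditional probability $\lesssim p^{-5}$, so the same argument bounds the number of regular near ties by $\lesssim\chi L$.

*Step 5: the smooth part.* Let $\Phi(X)$ be the sum of $F^\flat(z_{ij})-F^\flat(z^*_{ij})$ over the regular pairs in $I\times J$. Oddness gives $EF^\flat(z^*_{ij})=0$. Regressing $V_j$ on $V_i$ and using the Lipschitz bound gives $|EF^\flat(z_{ij})|\lesssim n^{1/2}|(\Delta^T\Sigma\Delta)_{ij}|$. Hence $|E\Phi|\lesssim m\kappa^{3/2}$.

Let $S$ and $S^*$ be the symmetric matrices of derivatives $(F^\flat)'(z_{ij})$ and $(F^\flat)'(z^*_{ij})$ on these pairs. Then
$$n^{1/2}\nabla\Phi=X\Delta S\Theta^T+YS\Delta^T+Y(S-S^*)\Omega.$$
Let $\mathcal G$ be the set of $X$ on which the parts of (5)–(7) not involving $Z$ hold for all pilots. On $\mathcal G$, the entries of $S$ and $S^*$ are negligible outside the active pairs, and those of $S-S^*$ are $\lesssim\kappa n^{-1/2}$. Also $\|\Delta\|_\infty\lesssim\kappa n^{-1/2}$. Applying (6) column by column gives $\|\nabla\Phi\|_2^2\lesssim\chi dm\kappa^2/n$ on $\mathcal G$.

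We use the rotation argument of Maurey and Pisier (Pisier, 1986), localized to a good set as in Deshpande and Montanari (2016). Let $X^\dagger$ be an independent copy of $X$ and $X_\vartheta=X\sin\vartheta+X^\dagger\cos\vartheta$. Then $X_\vartheta$ and its derivative $\dot X_\vartheta$ are independent copies of $X$, and
$$\Phi(X)-E\Phi=E\Big[\int_0^{\pi/2}\langle\nabla\Phi(X_\vartheta),\dot X_\vartheta\rangle\,d\vartheta\ \Big|\ X\Big].$$

By Jensen's inequality, the part with $X_\vartheta\in\mathcal G$ is sub-Gaussian with variance proxy $\lesssim\chi dm\kappa^2/n$. With probability $1-2e^{-L}$ it is therefore $\lesssim(\chi d\,mN\kappa^3/n)^{1/2}$, which is within (4).

The other part is bounded, for all triples at once, by
$$p^CE\Big[\int1\{X_\vartheta\notin\mathcal G\}\|X_\vartheta\|_2\|\dot X_\vartheta\|_2\,d\vartheta\ \Big|\ X\Big].$$
This has negligible mean, so it is at most 1 off a rare event. A union bound over the triples completes the proof. ∎

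### 4.3 Functions of Low Degree

To analyse $K$, we let matrices act on functions of low degree and split them into a creation part and its adjoint. Bandeira et al. (2026) develop this viewpoint for Gaussian series. We use Hoeffding degree in place of polynomial degree.

Let $Z_1,Z_2,\ldots$ be at most $p$ independent variables. Let $P_i$ integrate out $Z_i$, and let $Q_i=1-P_i$. These are commuting orthogonal projections in $L^2$, whose norm and inner product we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

A function has degree at most $q$ if it is a sum of functions of at most $q$ variables each. For such functions, the Hoeffding decomposition and duality give
$$\sum_j\|Q_ju\|^2\le q\|u\|^2,\qquad\Big\|\sum_jQ_jw_j\Big\|^2\le q\sum_j\|w_j\|^2.\tag{10}$$

Let $A$ be a self-adjoint block matrix with zero diagonal blocks. Suppose that $A_{ij}$ is a Hilbert–Schmidt operator depending only on $(Z_i,Z_j)$, with $\|A_{ij}\|_2\le b$. Define
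$$(\mathcal C_Au)_i=\sum_jQ_j(A_{ij}u_j),\qquad\theta(A)=\sup|\langle\phi,A\phi\rangle|,$$
where the supremum is over $\|\phi\|=1$ with each $\phi_i$ depending only on $Z_i$.

**Lemma 3.** (a) If $u,u'$ have degree at most $q$, then
$$|\langle u',(A-\mathcal C_A-\mathcal C_A^*)u\rangle|\le\{\theta(A)+qb\}\|u\|\|u'\|.$$
(b) Let $\sigma^2=\max_j\sum_i\operatorname{ess\,sup}\|E(A_{ij}^*A_{ij}\mid Z_j)\|_\infty$. Off a rare event, $\|A\|_\infty\le2\theta(A)+C\ell^4(\sigma+b)$.

*Proof.* (a) The $(i,j)$ block of $A-\mathcal C_A-\mathcal C_A^*$ is $P_jA_{ij}P_i-Q_jA_{ij}Q_i$. By (10), the second terms contribute at most $qb\|u\|\|u'\|$.

For the first terms, let $u_{j,T}$ be the Hoeffding components of $u_j$ in the variables other than $Z_j$. Multiplication by $A_{ij}$ commutes with $P_k$ for $k\ne i,j$. So the first terms contribute
$$\sum_T\sum_{i,j\notin T}\langle u'_{i,T},A_{ij}u_{j,T}\rangle.$$
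Given $Z_T$, each $u_{j,T}$ depends only on $Z_j$. The definition of $\theta$ and Cauchy–Schwarz bound this sum by $\theta(A)\|u\|\|u'\|$.

(b) Writing $u_j=P_iu_j+Q_iu_j$ and using (10),
$$\|\mathcal C_Au\|^2\le(q+2)\sum_{i,j}\|A_{ij}u_j\|^2\le2(q+2)(\sigma^2+qb^2)\|u\|^2.$$
Multiplication by $A$ raises the degree by at most 2. With $k=\lceil\ell^4\rceil$ and $\rho=\theta(A)+C\ell^4(\sigma+b)$, part (a) gives $\|Au\|\le\rho\|u\|$ up to degree $2k$. Hence $E\|A^k\|_2^2\le\rho^{2k-2}E\|A\|_2^2\le p^2\rho^{2k}$. Apply Markov's inequality. ∎

To create independence, put $\lambda=1/(2\Lambda)$ and write $Y=W+\lambda^{1/2}Z$. Here $W$ has $N(0,\Omega-\lambda I)$ rows and $Z$ is a new independent standard Gaussian matrix. Given $W$, the columns of $Y$ are independent.

If $|w|\le2n^{1/2}$ and $g,g'$ are independent $N(0,sI_n)$ with $s\in\{\lambda/2,\lambda\}$, then $w+g$ and $w+g'$ have absolute cosine at most $1-c_0$ off a rare event. Indeed, the second vector has length at most $4n^{1/2}$, and its component orthogonal to the first has squared length at least $sn/2$. Fix such a $c_0<\lambda$ in Lemma 2(d). Since $|\Omega_{jk}|\le1-2\lambda$ for $j\ne k$, we also have $|r_{jk}|\le1-c_0$ off a rare event.

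**Lemma 4.** Off a rare set of $W$, the conditional value of $\theta(H)$ is $\lesssim xB^2+(p\omega)^{1/2}+\kappa B$.

*Proof.* Fix $W$ and suppose that $\theta(H)\ge B$. The supremum is attained at a unit eigenfunction $\phi$ of a Hilbert–Schmidt operator. The eigenvalue equation gives $|\phi_i|\le p^{1/2}$.

We use a random restriction in the spirit of Bourgain and Tzafriri (1991). Link $i\ne j$ if $|\Omega_{ij}|>\ell^{-5}$. The rows of $\Omega$ have squared length at most $\Lambda$, so each index has at most $\Lambda\ell^{10}$ links. Select indices with independent indicators $\delta_i$ of mean $\pi=\ell^{-11}$. Let $S$ consist of the selected indices with no selected linked index. Then $\pi_i=P(i\in S)\ge\pi/2$.

Apply Lemma 3(b) to the matrix with entries $\delta_i\delta_j\Omega_{ij}1\{|\Omega_{ij}|\le\ell^{-5}\}$. It has $\theta\le\pi\Lambda(1+\ell^{10})$, $\sigma^2\le\pi\Lambda$ and $b=\ell^{-5}$. So $\|\Omega_{SS}-I\|_\infty\le\lambda/2$ off a rare event.

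Put $\phi_i^S=\phi_i1\{i\in S\}/\pi_i$. The events $i\in S$ and $j\in S$ are independent unless $i,j$ are within two links. Hence
$$\theta(H)\le\Big|E\Big(\sum_{i,j}\phi_i^SH_{ij}\phi_j^S\ \Big|\ W\Big)\Big|+\ell^CB.\tag{11}$$

For $S$ as above, split $\lambda^{1/2}Z_S$ into independent Gaussian matrices with row covariances $(1+\lambda/2)I-\Omega_{SS}$ and $\Omega_{SS}-(1-\lambda/2)I$. Adding the first to $W_S$ gives a matrix $W'$ whose columns are iid when we do not condition on $W$. The columns of $Y_S-W'$ are $N(0,\lambda I_n/2)$, and two of them are independent if $\Omega_{ij}=0$.

Let $A_{ij}$ be the integral operator on $L^2\{N(0,\lambda I_n/2)\}$ whose kernel at $(g,g')$ is $h$ of the cosine between $W'_i+g$ and $W'_j+g'$. Set it to zero if $|W_i'|$ or $|W_j'|$ exceeds $2n^{1/2}$, which is rare.

The direction of $W'_i+g$ is uniform, so $\theta(A)\le p\|T_h\|_\infty$. Also, $E(A_{ij}^*A_{ij}\mid W_j')$ is dominated by the operator with kernel $Eh(U^Ty)h(U^Ty')$, where $y,y'$ are the directions of $W'_j+g$ and $W'_j+g'$. Its Hilbert–Schmidt norm is at most $\omega$ plus a negligible term. Lemmas 2(c) and 3(b) give $\|A\|_\infty\lesssim xB^2+(p\omega)^{1/2}+B$ off a rare event.

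Given $(W,S,W')$ outside these rare events, the sum in (11) has mean of modulus at most $\|A\|_\infty+2\kappa B$ times the conditional mean of $|\phi^S|^2$. Moreover, $E(|\phi^S|^2\mid W)\le2/\pi$. The rare events contribute negligibly for all but a rare set of $W$, because $\phi$ is polynomially bounded. ∎

### 4.4 The Oracle Matrix

**Theorem 3.** Let $M$ be deterministic and symmetric with $\|M\|_\infty\le\Lambda$, and let $\varsigma\in\{+,-\}$. For each $\varepsilon>0$, with high probability,
$$|\lambda_{\max}(M+\varsigma K)-\rho_\varsigma(M)|\le\varepsilon\{\Psi(x)+\|M\|_\infty\}.$$

The variational expression is the one familiar from semicircular perturbations (Biane, 1997; Lehner, 1999; Capitaine et al., 2011).

*Proof.* Write $\Psi=\Psi(x)$ and $\mathcal C=\mathcal C_H$. We condition on $W$ outside a rare set. Call $u$ *tame* if it has degree $O(\ell^2)$ and $\sup|u|\le e^{O(\ell^3)}$. Rare events contribute negligibly to inner products of tame functions, and we suppress these additive terms. Throughout, $q=O(\ell^2)$ bounds all degrees.

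We use the following principle. Let a symmetric matrix $A$ of order at most $p$ have bounded degree and polynomially bounded entries, and let $\rho\ge p^{-C}$.

**(M)** If $|\langle u,Au\rangle|\le\rho\|u\|^2$ for tame $u$, then $\|Au\|\le\rho\|u\|$ for tame $u$, and $\|A\|_\infty\le(1+\varepsilon)\rho$ with high probability.

The first claim follows by polarizing with $Au/\rho$. For the second, iterate $\lceil\ell^2\rceil$ times from each coordinate vector and apply Markov's inequality.

Let $\bar Y$ have columns $(n/p)^{1/2}Y_i/|Y_i|$. For deterministic symmetric $G$, the Hanson–Wright inequality with a net of the sphere in $\mathbb R^n$, together with (G), gives off a rare event
$$\|\bar Y-p^{-1/2}Y\|_\infty\ll1,\qquad\|\bar YG\bar Y^T-\overline{\rm tr}(\Omega G)I_n\|_\infty=o(\|G\|_\infty).\tag{12}$$

We have $K=H+x\bar Y^T\bar Y-a\Omega'$, where $\Omega'_{ij}=r_{ij}1\{|r_{ij}|>B\}$. Off a rare event, $\|\Omega'-\Omega\|_\infty\le C\kappa B$, so $a\|\Omega'\|_\infty=o(x)$. By (3), $(H^2)_{jj}\le2x$, and so (10) gives $\|\mathcal Cu\|^2\le2qx\|u\|^2$.

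After passing to a subsequence, either $x\gg1$ or $x\lesssim1$. In the first case, Lemmas 3(a) and 4 and (M) give $\|H\|_\infty=o(x)$. Since $\bar Y^T\bar Y$ is singular and has norm $1+o(1)$, the theorem follows.

Assume now that $x\lesssim1$. Then $\alpha\le a\ll1$, and Lemma 4 gives $\theta(H)\ll x^{1/2}$. As bilinear forms on tame functions,
$$K=x\bar Y^T\bar Y+\mathcal C+\mathcal C^*+o(\Psi).\tag{13}$$
We claim that for deterministic symmetric $G$ with $\|G\|_\infty\le1$,
$$\langle\mathcal Cu,G\mathcal Cu\rangle=x\{\overline{\rm tr}\,G+o(1)\}\|u\|^2,\tag{14}$$
$$\|\bar YG\mathcal Cu\|=o(x^{1/2})\|u\|.\tag{15}$$

*Step 1: (14) for diagonal $G$.* By linearity we may assume $G\succeq0$. By (3) and Lemma 2(d), off a rare event,
$$(HGH)_{jj}=x\,\overline{\rm tr}\,G+o(x),\qquad|(HGH)_{jk}|\ll x\quad(j\ne k).$$
Expand $\mathcal Cu=\sum_jQ_j(H_ju_j)$. Because $H$ has zero diagonal, the term with $j\ne k$ equals $E\{(HGH)_{jk}(Q_ku_j)(Q_ju_k)\}$. By (10), these terms sum to $o(x)\|u\|^2$.

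The terms with $j=k$ sum to $\sum_jE(HGH)_{jj}u_j^2$, with an error at most
$$\sum_{i,j}\|P_j(H_{ij}u_j)\|^2\le2\sum_{i,j}\|P_j(H_{ij}P_iu_j)\|^2+2qB^2\|u\|^2\le2\{\theta(H)^2+qB^2\}\|u\|^2.$$
The last inequality applies the bound on $(P_jH_{ij}P_i)$ from the proof of Lemma 3(a) to one coordinate of $u$ at a time.

*Step 2: (14) for $G$ with zero diagonal.* Put $w=\mathcal Cu$ and $\bar H_{ij}=E(H_{ij}\mid W_i,Y_j)$. Write $\bar H_{ij}^2$ using two conditionally independent copies of $Y_i$. When $\Omega_{ij}=0$, rotation invariance shows that its mean over $W_i$ is at most $\omega$ plus a negligible term.

The proof of (3) applies equally to the columns of $W$, so $\sum_i\bar H_{ij}^2\ll x$ off a rare event. Splitting $u_j=P_iu_j+Q_iu_j$ gives
$$\sum_i\|P_iw_i\|^2\le2q\sum_{i,j}\|\bar H_{ij}u_j\|^2+2q^2B^2\|u\|^2\ll x\|u\|^2.$$
So $\langle w,Gw\rangle=\sum_{i\ne k}G_{ik}\langle Q_kw_i,Q_iw_k\rangle+o(x)\|u\|^2$.

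For $k\ne i$, we have $Q_kw_i=\sum_{j\ne k}Q_j(H_{ij}Q_ku_j)+Q_k(H_{ik}u_k)$. Hence
$$\|Q_kw_i\|^2\le2qB^2\|Q_ku\|^2+2B^2\|u_k\|^2.$$
Using $\sum_iG_{ik}^2\le1$, Cauchy–Schwarz and (10), the sum over $i\ne k$ is at most $2q^{3/2}B\|u\|\|w\|=o(x)\|u\|^2$.

*Step 3: proof of (15).* The entries of $K-H$ are at most $aB$, and $qpa^2B^2\lesssim ax\ll x$. By (10), we may replace $\mathcal C$ by $\mathcal C_K$.

Off a rare event, (3) gives $|(GK)_{jj}|\lesssim B(\alpha p^{1/2}+\kappa)\ll x^{1/2}$. It also shows that $K_j$ has at most $2d\lesssim n$ non-zero entries, so $|K_j|\lesssim x^{1/2}$. Applying (G) to $YG$ and using (12), we get $|\bar YGK_j|\ll x^{1/2}$.

Let $g_j$ be $GK_j$ with its $j$th coordinate set to zero. Only column $j$ of $\bar Y$ depends on $Z_j$, so
$$\bar YG\mathcal C_Ku=\sum_jQ_j(\bar Yg_ju_j)+\bar Y\sum_je_jQ_j\{(GK)_{jj}u_j\}.$$
Both terms have norm $o(x^{1/2})\|u\|$ by (10) and (12).

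*Step 4: the upper bound.* By (13), (14) and (M), $\|K\|_\infty\le3\Psi$ with high probability. This settles the case $\|M\|_\infty/\Psi\to\infty$, so assume that $\|M\|_\infty=O(\Psi)$. Put $A=M+\varsigma K$ and $\tilde M=M+\varsigma x\bar Y^T\bar Y$.

By (12) and the definition of $z_\varsigma$, we have $\tilde M\preceq z_\varsigma+o(\Psi)$. For $z\ge z_\varsigma+\varepsilon\Psi$, put $G=(z-M)^{-1}$ and $\tilde G=(z-\tilde M)^{-1}$. Completing the square in (13), off the rare event, gives
$$\langle u,Au\rangle\le z\|u\|^2+\langle\mathcal Cu,\tilde G\mathcal Cu\rangle+o(\Psi)\|u\|^2.$$
Since $\tilde G=G+\varsigma x\tilde G\bar Y^T\bar YG$, (14) and (15) bound the right side by $\{z+x\,\overline{\rm tr}\,G+o(\Psi)\}\|u\|^2$.

Take $z$ to be a near minimizer in the definition of $\rho_\varsigma$, increased by $\varepsilon\Psi$. Then apply (M) to $A+C\Psi I$, whose quadratic form is non-negative. As $\varepsilon$ is arbitrary, the upper bound follows.

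*Step 5: the lower bound.* We first find a tame $y$ such that, off a rare event,
$$|y|=1+o(1),\qquad|(\tilde M-z_\varsigma)y|=o(\Psi),$$
and such that $\|y^TG\mathcal Cu\|=o(x^{1/2})\|G\|_\infty\|u\|$ for each deterministic function $G$ of $M$. Along a subsequence, one of two cases holds.

- If $z_\varsigma-\lambda_{\max}(M)=o(\Psi)$, take a top unit eigenvector of $M$. Apply (12) to $yy^T$ and (14) to $Gyy^TG$.
- If $z_\varsigma-\lambda_{\max}(M)\ge c\Psi$, then $\varsigma=+$, and $G_0=(z_+-M)^{-1}$ satisfies $x\,\overline{\rm tr}\,\Omega G_0=1$. Take $y=G_0\bar Y^Te_1/(\overline{\rm tr}\,\Omega G_0^2)^{1/2}$, and apply (12) and (15).

Fix a large constant $z$ and an integer $m$. Put $G=(z\Psi-M)^{-1}$ and $\zeta=z\Psi+x\,\overline{\rm tr}\,G$. For a tame scalar $\psi$, let
$$u^{(k)}=(\varsigma G\mathcal C)^k(\psi y),\qquad u=\sum_{k=0}^mu^{(k)}.$$
By (14), $\|u^{(k)}\|\le2^{1-k}\|\psi\|$.

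Tested against tame functions of norm $O(\|\psi\|)$, the following identities hold with error $o(\Psi)\|\psi\|^2$. They follow from the choice of $y$, from (15), and from (14) after polarization:
$$(z\Psi-\tilde M)u^{(0)}=(z\Psi-z_\varsigma)u^{(0)},\qquad\mathcal C^*u^{(0)}=0,$$
$$(z\Psi-\tilde M)u^{(k)}=\varsigma\mathcal Cu^{(k-1)},\qquad\varsigma\mathcal C^*u^{(k)}=x(\overline{\rm tr}\,G)u^{(k-1)}\qquad(k\ge1).$$
By (13), they sum to $(\zeta-A)u=(z\Psi-z_\varsigma)\psi y$, with error $O(2^{-m})\Psi\|\psi\|^2$ for large $p$.

Test this against $\Psi N\psi y$, where $N=\sum_{k<m}A^k/\zeta^{k+1}$. Since $\langle\psi y,u\rangle=\{1+o(1)\}\|\psi\|^2$, we obtain
$$\big|E\,\psi^2\{(z\Psi-z_\varsigma)y^TNy-1\}\big|=O(2^{-m})\|\psi\|^2.$$
Apply (M) to the scalar in braces. Since $m$ is arbitrary,
$$(z\Psi-z_\varsigma)\,y^T(\zeta-A)^{-1}y\to1,\tag{16}$$
with high probability at every fixed accuracy.

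Suppose that the lower bound fails with probability exceeding some $p^{-k}$ along a subsequence. By a diagonal argument, choose outcomes at which it fails and (16) holds for all large rational $z$. Pass to a further subsequence on which:

- $x/\Psi^2\to b$ and $z_\varsigma/\Psi\to z_0$;
- the eigenvalue distribution of $M/\Psi$ tends to $\mu$;
- the spectral measure of $A/\Psi$ at $y$ tends to $\nu$.

Put $g(z)=z+b\int(z-s)^{-1}d\mu(s)$ for $z>z_0$. Let $\rho'=\max\operatorname{supp}\nu$, and for $\xi>\rho'$ put
$$w(\xi)=z_0+\Big\{\int(\xi-s)^{-1}d\nu(s)\Big\}^{-1}>z_0.$$
By (16), $w(g(z))=z$ for large $z$. Hence $g(w(\xi))=\xi$ for large $\xi$, and by analyticity for all $\xi>\rho'$. Therefore
$$\liminf\lambda_{\max}(A)/\Psi\ \ge\ \rho'\ \ge\ \inf_{z>z_0}g(z)\ \ge\ \limsup\rho_\varsigma(M)/\Psi,$$
a contradiction. ∎

### 4.5 Proofs of the Main Results

*Proof of Theorem 1.* First assume (2). By (G), off a rare event and uniformly over $\mathcal P$, the matrix $2\Theta-\Theta\hat\Sigma\Theta$ is entrywise within $C\ell^2n^{-1/2}$ of $\Omega$. So is $\hat\Omega_0$, and no clipping occurs.

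Let $D_0$ be the diagonal matrix used for rescaling. Then $\Theta D_0\in\mathcal P'$. Outside the supports of $\Theta$ and $\Omega$, the entries of $\hat\Omega_0$ equal $-n^{-1/2}z_{ij}$ computed from $\Theta D_0$. The remaining pairs contribute $\lesssim\kappa n^{-1/2}$ to each absolute row sum.

Likewise, $K_{ij}=n^{-1/2}F(z_{ij})$ computed from $\Omega\,{\rm diag}(n^{1/2}/|Y_i|)\in\mathcal P'$. Two applications of Theorem 2 give
$$\sup_{\Theta\in\mathcal P}\ \sup_{|\tau'-\tau|\le p^{-5}}\|\varphi(\hat\Omega_0;n^{-1/2}\tau')-\Omega+K\|_\infty\ll\Psi(x).$$
Theorem 3 with $M=0$ and $M=\pm(\Omega-I_p)$, together with (1), proves (a) and (b) at these thresholds.

By (3), each row of $K$ has $\{1+o(1)\}d$ non-zero entries. By (5) and (7), the number of false positives in a row differs from this by $\lesssim\kappa^{3/2}+d\kappa n^{-1/2}\ll d$. This proves (c).

It follows that some $C$ makes the failure probability at most $p^{-20}$ for each admissible $\alpha$ and its nearby thresholds. Otherwise, counterexamples with $C\to\infty$ would form a sequence satisfying (2).

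Finally, take a union bound over a grid of at most $p^6$ values of $\tau$, with spacing at most $p^{-5}$ and including both endpoints. For $\alpha$ between two grid points, the estimates hold with the right side evaluated at either one. The right sides increase with $\alpha$, so the estimates hold at $\alpha$. ∎

*Proof of Corollary 1.* The norms are at most $2p$, while $\Psi(x)\ge p^{-1/2}$ and $R_\Omega\ge\Psi/2$. So the failure events do not affect the expectations to first order. The last claim follows from $\gamma v(\alpha/\gamma)=\int_0^\alpha t(\beta/\gamma)^2d\beta$ and Lemma 2(a). ∎

*Proof of Corollary 2.* By (1), $R_\Omega(x)=x+O(1)$. Consider a search with radius $\rho\to\infty$ and $\rho\le(1-c)p/n$. By Theorem 1(b), every index $\beta$ with $pv(\beta)>(1+\varepsilon)\rho$ is outside the ball, and the index with $pv(\beta)=(1-\varepsilon)\rho$ is inside. These indices are admissible by Lemma 2(a). Thus the output has $pv(\beta)\sim\rho$, distance asymptotic to $\rho$, and false positive rate asymptotic to $\beta$.

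The initial distance is asymptotic to $p/n$. Iterating $m$ times and using the concavity of $v$ gives (a).

For (b), Lemma 2(a) gives, for $\beta\le3/4$,
$$v(\beta)\le t(\beta)^2\int_0^\beta(\log s/\log\beta)^2ds\le C\beta v'(\beta).$$
Hence $v(\beta)\sim v(\alpha)$ forces $\beta\sim\alpha$. ∎
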